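\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}[equation]{Theorem}
\newtheorem{prop}[equation]{Proposition}
\newtheorem{lem}[equation]{Lemma}
\newtheorem{cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[equation]{Remark}
\newtheorem{ass}[equation]{Assumption}
\newtheorem{alg}[equation]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\Om}{\Omega}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cconv}{\overline{\operatorname{conv}}\,}

\title{Gradients on sets and almost critical points\\ of variational problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonsmooth descent algorithms stop when a convex combination of gradients from a
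small ball is small. In general no single gradient nearby need be small, and no
algorithm can approach a point with small gradient at a cost independent of the
dimension. We show that both obstacles disappear for
$f(u)=\int_\Om W(x,\nabla u)+G(x,u)\,dx$ on $H^1_0(\Om;\R^N)$, where
$\Om\subset\R^d$ is bounded and $N<d$. The integrands need only be locally
Lipschitz continuous in their second argument, with derivatives of at most
linear growth. Every element of the gradient of $f$ on an $\ep$-ball is close in
norm to a Fr\'echet derivative at a nearby point. For $G=0$ and globally
Lipschitz $W$, the product of the two errors is $O(\ep)$, which is optimal even
for convex $W$. The statement fails whenever $N\ge d$. For $N<d$, globally
Lipschitz integrands and $f$ bounded below, a randomized descent algorithm
therefore gets within distance $r$ of a point with $\|f'\|\le\eta$ after
$O(r^{-1}\eta^{-6})$ evaluations in expectation, and after
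$O(r^{-1}\eta^{-4})$ if $G=0$.
\end{abstract}

\section{Introduction}

Let $f:X\to\R$ be locally Lipschitz continuous on a Hilbert space $X$. Many
methods for minimizing $f$ take their descent directions from the
\emph{gradient on a ball}
\begin{equation}\label{gold}
 \partial^\ep f(u):=\cconv\bigcup_{\|v-u\|\le\ep}\partial f(v)
\end{equation}
(cf.\ Goldstein \cite{Gol}, Burke, Lewis \& Overton \cite{BLO}). They leave the
radius $\ep$ once a \emph{null step condition} holds:
\begin{equation}\label{null}
 \|a\|\le\mu\quad\text{for some }a\in\partial^\ep f(u)\,.
\end{equation}
Mankau \& Schuricht \cite{MS} designed such a method with variational problems
in mind, and they left the question of stopping criteria open. Randomized methods
of the same kind reach \eqref{null} with about $\ep^{-1}\mu^{-3}$ evaluations in
any dimension (cf.\ Zhang et al.\ \cite{Zha}, Davis et al.\ \cite{Dav}, Tian,
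Zhou \& So \cite{TZS}, and Kornowski \cite{Kor} for lower bounds).

For a variational problem one would like to know that $u$ is close to a function
which solves the Euler--Lagrange equation up to a small residual, i.e.
\begin{equation}\label{near}
 \|v-u\|\le r\quad\text{and}\quad\|b\|\le\eta
 \quad\text{for some }v\in X,\ b\in\partial f(v)\,.
\end{equation}
This is called near-approximate stationarity. It does not follow from
\eqref{null}, even for $C^1$ functions on $\R^2$, since large gradients can cancel
in the convex hull. Moreover Kornowski \& Shamir \cite[Theorem~1]{KS} proved that,
for Lipschitz functions on $\R^n$, every algorithm using local information needs
exponentially many evaluations in $n$ to reach \eqref{near}, already for small
constant $r$ and $\eta$. Dimension-free bounds for \eqref{near} are known for
weakly convex functions (cf.\ Davis \& Drusvyatskiy \cite{DD}). Tian, Zhou \& So
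\cite{TZS} asked what is possible beyond that class. They treated functions whose
generalized gradient has a quantitative outer Lipschitz property, such as shallow
ReLU networks with linearly independent data.

We show that \eqref{null} implies \eqref{near} for the functionals
\begin{equation}\label{func}
 f(u)=\int_\Om W(x,\nabla u)+G(x,u)\,dx\,,\qquad
 u\in H^1_0(\Om;\R^N)\,,\quad\Om\subset\R^d\,,
\end{equation}
provided $N<d$. This includes scalar problems in two or more variables. We assume
local Lipschitz continuity of the integrands and the usual growth bound, but no
convexity, semismoothness or Palais--Smale condition. The element $b$ in
\eqref{near} can be taken to be a Fr\'echet derivative. For $G=0$ and globally
Lipschitz $W$ we obtain $\eta=\mu+O(\ep/r)$, which is the relation that the theorem
of Br{\o}ndsted \& Rockafellar \cite{BR} gives for convex functions. Neither this
relation nor the condition $N<d$ can be improved. As a consequence, \eqref{near}
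can be reached at polynomial cost in this infinite dimensional setting.

The reason is that a single function $v$ can imitate a convex combination of
several functions by oscillating between them. Oscillations are known to enlarge
subdifferentials defined by \emph{weak} limits (cf.\ Giner \cite{Gin} for Lebesgue
spaces, Christof et al.\ \cite{CCMW} and Harder \& Wachsmuth \cite{HW} for Sobolev
spaces). Weak limits do not give \eqref{near}, which needs an estimate in
\emph{norm}. No such estimate holds on $L^2$: the function $-\int_0^1|u|$ is
critical at $0$, but its derivative has norm one wherever it exists. On $H^1_0$
we arrange that the oscillating part of the flux is almost divergence free, so
that the derivative does not see it. For that we borrow two tools. One is the
lamination of solenoidal fields from compensated compactness (cf.\ Tartar
\cite{Tar}, Garroni \& Nesi \cite{GN}). The other is an approximate form of the
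Lusin theorem for gradients of Alberti \cite{Alb}. We prove both in the form
needed here.

Section~\ref{s2} fixes the assumptions and provides enough points of
differentiability. Section~\ref{s3} states the main result,
Theorem~\ref{main}, and its algorithmic consequences, followed by the proofs in
Section~\ref{proofs}. The examples in Section~\ref{s4} show optimality.

\medskip\noindent
\emph{Notation:} After scaling, $\Om$ is a nonempty open subset of $]0,1[^d$. We
set $X:=H^1_0(\Om;\R^N)$ with $\langle u,v\rangle:=\int_\Om\nabla u:\nabla v\,dx$
and norm $\|\cdot\|$, and we identify $X^*$ with $X$. The $L^2$ norm is
$\|\cdot\|_2$, $1_E$ is the indicator function of $E$, and $B_r(u)$ is an open
ball. The symbols $\partial f(u)$ and $f^0(u;h)$ have the meaning of Clarke
\cite{Cla}, and $f'(u)$ is the Fr\'echet derivative.

\section{Gradients of integral functionals}\label{s2}

The following is assumed throughout.

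\begin{ass}\label{A}
The integrands $W:\Om\times\R^{N\times d}\to\R$ and $G:\Om\times\R^N\to\R$ in
\eqref{func} are Borel functions, locally Lipschitz continuous in the second
argument, with $W(\cdot,0),G(\cdot,0)\in L^1(\Om)$. There are a positive
$\kappa\in L^2(\Om)$ and $M\ge0$ such that
\[
 |W_p(x,p)|\le\kappa(x)+M|p|\,,\qquad |G_s(x,s)|\le\kappa(x)+M|s|\,.
\]
Here the partial derivatives $W_p$, $G_s$ are set to zero where they do not exist.
\end{ass}

\noindent
Then $f$ is Lipschitz continuous of rank $2\|\kappa\|_2+2MR$ on $B_R(0)$. The case
$M=0$ is that of globally Lipschitz integrands. We put
\[
 K(u):=\|\kappa\|_2+2M\|u\|\,,\qquad
 \gamma:=\begin{cases}1&\text{if }G=0\,,\\3&\text{otherwise.}\end{cases}
\]
The next condition is imposed only where it is mentioned.

\begin{ass}[rank condition]\label{R}
All values of $W_p$ lie in a linear subspace $V\subset\R^{N\times d}$ whose
elements have rank less than $d$.
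\end{ass}

\noindent
It holds for every $W$ if $N<d$. It also holds for $N=d=3$ if $W$ depends on
$\nabla u$ only through $\operatorname{curl}u$, since skew $3\times3$ matrices
are singular.

Integration along the $x_1$-direction shows that
\begin{equation}\label{slab}
 \int_{\{x_1\in T\}}|h|^2\,dx\le|T|\,\|h\|^2
 \quad\text{for }h\in X\text{ and measurable }T\subset[0,1]\,.
\end{equation}
In particular $\|h\|_2\le\|h\|$. For square integrable fields $\sigma$ and $g$ we
define $P\sigma,\,Qg\in X$ by
\[
 \langle P\sigma,h\rangle=\int_\Om\sigma:\nabla h\,dx\,,\qquad
 \langle Qg,h\rangle=\int_\Om g\cdot h\,dx\qquad(h\in X)\,.
\]
Both operators have norm at most one, and $Q$ is compact by Rellich's theorem.

We call $p$ \emph{good} for a locally Lipschitz continuous $\phi:\R^m\to\R$ if
$\phi$ is differentiable at $p$ and
\begin{equation}\label{leb}
 \lim_{\rho\to0}\rho^{-m}\int_{B_\rho(p)}|\nabla\phi(p')-\nabla\phi(p)|^2\,dp'=0\,.
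\end{equation}
Almost every $p$ is good by the theorems of Rademacher and Lebesgue. A field
$q\in L^2(\Om;\R^{N\times d})$ is good if $q(x)$ is good for $W(x,\cdot)$ for
a.e.\ $x$, and we write $W_p(q)$ for $W_p(\cdot,q(\cdot))$. Good fields
$s\in L^2(\Om;\R^N)$ and $G_s(s)$ are defined in the same way with $G$. A point
$v\in X$ is good if both fields $\nabla v$ and $v$ are good.

To produce good points we use the finite dimensional space of Lipschitz functions
\[
 Y:=\big\{x\mapsto\dist(x,\partial\Om)\,(c+Bx)\ \big|\
 c\in\R^N,\ B\in\R^{N\times d}\big\}\subset X\,.
\]
For a.e.\ $x\in\Om$ the linear maps $\psi\mapsto\psi(x)$ and
$\psi\mapsto\nabla\psi(x)$ on $Y$ are surjective (take $c=-Bx$ for the second one).

\begin{lem}\label{good}
Let $u,h\in X$ and $\ep>0$.
\begin{enumerate}
\item[(1)] At a good point $v$ the function $f$ is Fr\'echet differentiable, and
$f'(v)=PW_p(\nabla v)+QG_s(v)\in\partial f(v)$.
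\item[(2)] The point $u+th+\psi$ is good for a.e.\ $(t,\psi)\in\R\times Y$. In
particular $u+\psi$ is good for a.e.\ $\psi\in Y$.
\item[(3)] $\partial^\ep f(u)\subset\cconv\{f'(v)\mid v\in B_{2\ep}(u)
\text{ good}\}$.
\end{enumerate}
\end{lem}

\noindent
Part (3) is a variant of the description of $\partial f$ by Thibault \cite{Thi}.

\begin{proof}
(1) Let $q:=\nabla v$, $k:=\kappa+M|q|$ and
$R(x,z):=W(x,q(x)+z)-W(x,q(x))-W_p(x,q(x)):z$. Then $|R(x,z)|\le(2k(x)+M|z|)|z|$.
By dominated convergence $m_\rho(x):=\sup_{0<|z|\le\rho}|R(x,z)|/|z|$ tends to zero
in $L^2$ as $\rho\to0$. For every field $z\in L^2$,
\[
 \int_\Om|R(x,z(x))|\,dx\le
 \big(\|m_\rho\|_2+2\|k1_{\{|z|>\rho\}}\|_2+M\|z\|_2\big)\|z\|_2\,.
\]
The set $\{|z|>\rho\}$ has measure at most $\|z\|_2^2/\rho^2$. Letting first
$\|z\|_2\to0$ and then $\rho\to0$, we see that the integral is $o(\|z\|_2)$. The term
with $G$ is treated in the same way. Finally
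$\langle f'(v),\cdot\rangle\le f^0(v;\cdot)$ gives $f'(v)\in\partial f(v)$.

(2) The pairs $(x,p)$ for which $p$ is good for $W(x,\cdot)$ form a Borel set, and
likewise for $G$. By the surjectivity above, for a.e.\ $x$ and every $t$, the value
and the gradient of $u+th+\psi$ at $x$ are good for a.e.\ $\psi$. Now apply
Fubini's theorem.

(3) Let $\alpha$ be the supremum of $\langle f'(v),h\rangle$ over all good
$v\in B_{2\ep}(u)$, and let $[y,y+th]\subset B_{2\ep}(u)$ with $t>0$. By (2),
integration along the shifted segment gives $f(y+th+\psi)-f(y+\psi)\le t\alpha$ for
a.e.\ small $\psi$, and hence for $\psi=0$. Thus $f^0(y;h)\le\alpha$ on
$B_{2\ep}(u)$. Since $h$ is arbitrary, the claim follows by separation.
\end{proof}

\section{Almost critical points}\label{s3}

The main result says that the convex hull in \eqref{gold} can be omitted at the
price of a larger ball and a small error.

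\begin{theo}[gradients on balls are almost derivatives]\label{main}
Let Assumptions~\ref{A} and~\ref{R} hold. Let $u\in X$, $\ep>0$,
$\tau\in\,]0,1]$ and $r:=30\sqrt N\,\ep\,\tau^{-\gamma}$. For every
$a\in\partial^\ep f(u)$ there is a good point $v\in X$ with
\[
 \|v-u\|\le r\qquad\text{and}\qquad\|f'(v)-a\|\le20\,\tau K(u)+3Mr\,.
\]
\end{theo}

This gives a stopping criterion for the algorithm of \cite{MS}, run with the
fixed norm $\|\cdot\|$. A null step at $u$ with radius $\ep\le1$ means that
\eqref{null} holds with $\mu=T_1(\ep)$, where $T_1$ is the control function used
there. For $\tau=\ep^{1/(1+\gamma)}$ the theorem provides $v$ with
\[
 \|v-u\|\le30\sqrt N\,\tau\,,\qquad
 \|f'(v)\|\le T_1(\ep)+\big(20K(u)+90\sqrt N M\big)\tau\,.
\]
Thus $v$ is a weak solution of $-\operatorname{div}W_p(x,\nabla v)+G_s(x,v)=g$,
with single-valued nonlinearities, for a load $g$ that is small in $H^{-1}$.

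The theorem also describes the limits of the algorithm. Recall the \emph{strong
slope} $|\nabla f|(v):=\limsup_{y\to v}(f(v)-f(y))^+/\|y-v\|$. About the \emph{weak
slope} $|df|$ of Degiovanni \& Marzocchi \cite{DM} we only need that, for locally
Lipschitz continuous $f$, it is lower semicontinuous and satisfies
\begin{equation}\label{slopes}
 \dist(0,\partial f(v))\le|df|(v)\le|\nabla f|(v)\,.
\end{equation}

\begin{cor}\label{crit}
Under Assumptions~\ref{A} and~\ref{R}, $\partial f(u)$ is the set of all norm
limits of sequences $f'(v_k)$ with good points $v_k\to u$. Moreover
$|df|(u)=\dist(0,\partial f(u))$ for all $u\in X$.
\end{cor}

\noindent
Hence every critical point in the sense of Clarke is the limit of a Palais--Smale
sequence in the classical sense. Compare this with \cite[Section~4.5.3]{MS}, where
the iterates converge to a critical point in $\R^2$ near which all derivatives
have norm at least one.

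\begin{rem}\label{pert}
Let $f$, $u$, $r$ be as in Theorem~\ref{main}. Suppose that $\tilde f$ is
Fr\'echet differentiable at the good points of $B_{2r}(u)$, and that
$\tilde f-f-\langle b,\cdot\rangle$ is Lipschitz continuous of rank $L_0$ on this
ball for some $b\in X$. By the sum rule for $\partial f$, the theorem then holds for
$\tilde f$ with the additional error $2L_0$. Two cases with $L_0=O(r)$ are:
\begin{enumerate}
\item[(1)] Semilinear systems $\tilde f(v)=\frac12\|v\|^2+\int G(x,v)$ for all $N$
and $d$. Here $W=0$ and $b=u$.
\item[(2)] The Rayleigh quotient $\tilde f(v)=\int|\nabla v|\big/\int|v|$ of the
1-Laplacian near $u\ne0$, for $N=1$, $d\ge2$ and small $r$. Here
$W=|p|/\|u\|_{L^1}$, $G=-\tilde f(u)|s|/\|u\|_{L^1}$ and $b=0$.
\end{enumerate}
\end{rem}

\subsection{Algorithm}

We use the scheme of \cite{MS} with a fixed radius. Its bisection, which need not
terminate, is replaced by the random choice of \cite{Zha}. As in \cite{Dav,TZS}, a
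small perturbation ensures differentiability. The only new point is that
perturbations from the finite dimensional space $Y$ suffice.

\begin{alg}\label{alg}
Let $u=u_0\in X$, $\ep>0$ and $0<\mu\le L$ be given. Each $\psi$ below is drawn
independently and uniformly from the ball of radius $\ep\mu/(8L)$ in $Y$.
\begin{enumerate}
\item[(1)] Set $a:=f'(u+\psi)$.
\item[(2)] If $\|a\|\le\mu$, stop and return $u$.
\item[(3)] Set $h:=a/\|a\|$. If $f(u-\ep h)-f(u)\le-\frac14\ep\|a\|$, replace $u$ by
$u-\ep h$ and go to Step~1.
\item[(4)] Draw $t$ uniformly from $[0,1]$ and set $b:=f'(u-t\ep h+\psi)$. Replace
$a$ by the element of least norm in $[a,b]$ and go to Step~2.
\end{enumerate}
\end{alg}

\begin{theo}[cost of almost critical points]\label{cost}
Let Assumptions~\ref{A} and~\ref{R} hold, let $\Delta:=f(u_0)-\inf f<\infty$, and
let $K(u)\le K$ whenever $f(u)\le f(u_0)$. For $0<\eta\le K$ and $r>0$ with
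$9Mr\le\eta$, run Algorithm~\ref{alg} with
\[
 L=3K\,,\qquad\mu=\frac\eta3\,,\qquad
 \ep=\frac{r}{60\sqrt N}\Big(\frac{\eta}{60K}\Big)^{\gamma}.
\]
Almost surely it stops at a point $u$ for which there is $v\in X$ with
$\|v-u\|\le r$ and $\|f'(v)\|\le\eta$. The expected number of evaluations of $f$ and
$f'$ is at most
\[
 C\,\frac{K^2}{\eta^2}\Big(1+\frac{\sqrt N\,\Delta K^{\gamma}}{r\,\eta^{1+\gamma}}\Big)
\]
with an absolute constant $C$.
\end{theo}

\noindent
A bound $K$ exists if the level set is bounded. If $M=0$, then $K=\|\kappa\|_2$ works
and $r$ is unrestricted. The algorithm does not compute $v$.

Without the rank condition, \eqref{null} may carry no information about single
gradients (cf.\ Theorem~\ref{fail}). For $G=0$ and $M=0$, almost critical points can
still be approached at polynomial cost if the integrand itself is accessible. We
replace the convex hull by a pointwise minimization, as in half-quadratic
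splitting (cf.\ Geman \& Yang \cite{GY}). For $\la>0$ choose measurable $q_k$ and
set
\begin{equation}\label{split}
 q_k(x)\in\operatorname*{arg\,min}_p\Big(W(x,p)+\frac{|p-\nabla u_k(x)|^2}{2\la}\Big)\,,
 \qquad u_{k+1}:=Pq_k\,.
\end{equation}

\begin{prop}[arbitrary systems]\label{sys}
Let Assumption~\ref{A} hold with $G=0$, $M=0$ and any $N,d$. Let
$K:=\|\kappa\|_2$, $\Delta:=f(u_0)-\inf f<\infty$, $0<\eta\le K$, $r>0$ and
$\la:=r\eta/(100\sqrt NK^2)$. Then \eqref{split} gives
$\|u_{k+1}-u_k\|\le\la\eta/2$ for some
\[
 k\le\frac{4K^2}{\eta^2}+\frac{800\sqrt N\,\Delta K^2}{r\eta^3}\,.
\]
For such $k$ there is $v\in X$ with $\|v-u_k\|\le r$ and $|\nabla f|(v)\le\eta$. In
particular $u_k$ satisfies \eqref{near}.
\end{prop}

\subsection{Proofs}\label{proofs}

We prepare the proof of Theorem~\ref{main} with three lemmas. A field
$\sum_l\zeta_lB_l$ is called \emph{elementary} if the sum is finite, the $B_l$ are
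constant matrices, and the $\zeta_l\in C_c^\infty(\Om)$ have pairwise disjoint
supports. For any subspace $V$, the elementary fields with $B_l\in V$ are dense in
$L^2(\Om;V)$. We also use that, for a bounded periodic function $\phi$ on $\R$ and
$\nu\ne0$, the functions $\phi(j\nu\cdot x)$ converge weakly$^*$ in $L^\infty(\Om)$
to the mean of $\phi$ as $j\to\infty$.

The first lemma removes convex combinations of fluxes. It is the only place where
the rank condition is needed.

\begin{lem}\label{lam}
Under Assumption~\ref{R} the set
$\{(PW_p(q),\|q\|_2^2)\mid q\text{ good}\}$ has convex closure in $X\times\R$.
\end{lem}

\begin{proof}
It suffices to approximate the midpoint of the two points given by good fields
$q_1$ and $q_2$. Let $\sigma:=W_p(q_1)-W_p(q_2)\in L^2(\Om;V)$, and let
$\tilde\sigma=\sum_l\zeta_lB_l$ be elementary with $B_l\in V$. Choose unit vectors
$\nu_l$ with $B_l\nu_l=0$. Let $\nu(x):=\nu_l$ on the support of $\zeta_l$ and
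$\nu(x):=e_1$ elsewhere. The functions
$\chi_j(x):=\operatorname{sgn}\sin(j\nu(x)\cdot x)$ take the values $\pm1$ a.e.\ and
tend to zero weakly$^*$.

Let $q^j:=q_1$ where $\chi_j=1$ and $q^j:=q_2$ elsewhere. This field is good, and
\[
 \|q^j\|_2^2\to\tfrac12\big(\|q_1\|_2^2+\|q_2\|_2^2\big)\,,\qquad
 W_p(q^j)=\tfrac12\big(W_p(q_1)+W_p(q_2)\big)+\tfrac12\chi_j\sigma\,.
\]
Since $B_l\nu_l=0$, the field $\operatorname{sgn}\sin(j\nu_l\cdot x)B_l$ is
divergence free on $\R^d$. Therefore
$\operatorname{div}(\chi_j\tilde\sigma)=\chi_j\sum_lB_l\nabla\zeta_l$ in the sense of
distributions. By compactness of $Q$,
\[
 P(\chi_j\tilde\sigma)=-Q\Big(\chi_j\sum_lB_l\nabla\zeta_l\Big)\to0\quad\text{in }X\,.
\]
Hence $\limsup_j\|P(\chi_j\sigma)\|\le\|\sigma-\tilde\sigma\|_2$, which can be made
arbitrarily small.
\end{proof}

The resulting field is in general not a gradient. The second lemma repairs this
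outside a small set.

\begin{lem}\label{lus}
Let $e\in L^2(\Om;\R^{N\times d})$, $\tau\in\,]0,1]$ and $\rho>0$. There are
$w\in X$ and a measurable $F\subset\Om$ such that $|w|\le\rho$ in $\Om$,
$|\nabla w-e|\le\rho$ a.e.\ outside $F$, and
\[
 \|w\|\le\sqrt N\,\tau^{-1}\|e\|_2+\rho\,,\qquad
 \|\kappa1_F\|_2\le2\tau\|\kappa\|_2\,.
\]
\end{lem}

\begin{proof}
Choose an elementary field $\tilde e=\sum_l\zeta_lB_l$ so close to $e$ that
$\sqrt N\tau^{-1}\|e-\tilde e\|_2\le\rho/2$ and that $F':=\{|e-\tilde e|>\rho/2\}$
satisfies $\|\kappa1_{F'}\|_2\le\tau\|\kappa\|_2/2$. Put $\theta:=\tau^2/N$. Let $S$
be a 1-periodic Lipschitz function with $S'=1-1/\theta$ on $]0,\theta[$ and $S'=1$ on
$]\theta,1[$. The mean of $(S')^2$ is $(1-\theta)/\theta\le N\tau^{-2}$.

Denote the rows of $B_l$ by $B_l^\alpha$ and omit vanishing rows in what follows.
We define the components of $w$ by
\[
 w^\alpha(x):=\frac1j\sum_l\zeta_l(x)\,S(jB_l^\alpha\cdot x)\,,\quad\text{so that}\quad
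 \nabla w^\alpha=\sum_l\zeta_l\,S'(jB_l^\alpha\cdot x)B_l^\alpha+O(1/j)
\]
uniformly in $x$. Then $w\to0$ uniformly and
$\limsup_j\|w\|^2\le N\tau^{-2}\|\tilde e\|_2^2$. Moreover
$\nabla w=\tilde e+O(1/j)$ outside
\[
 F_j:=\bigcup_{l,\alpha}\big\{x\mid\zeta_l(x)\ne0,\
 jB_l^\alpha\cdot x\in[0,\theta]+\mathbb Z\big\}\,,
\]
and $\limsup_j\|\kappa1_{F_j}\|_2^2\le N\theta\|\kappa\|_2^2=\tau^2\|\kappa\|_2^2$.
Take $F:=F'\cup F_j$ with $j$ large.
\end{proof}

The term with $G$ depends on the values of $v$, which cannot oscillate arbitrarily
fast. The third lemma treats it on a coarser scale.

\begin{lem}\label{patch}
Let $\|\kappa\|_2\le K$ and $\tau\in\,]0,1]$. Let $v_1,\dots,v_m\in B_{2\ep}(0)$ be
good, and let $\la_i\ge0$ with $\sum_i\la_i=1$. There are $z\in X$, a good field $s$
and a measurable $E\subset\Om$ such that $z=s$ outside $E$ and
\begin{gather*}
 \|\kappa1_E\|_2\le\tau K\,,\qquad\|s\|_2\le4\ep\,,\qquad
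 \|1_{\Om\setminus E}\nabla z\|_2\le4\ep\,,\qquad\|z\|\le20\,\ep\tau^{-3}\,,\\
 \Big\|QG_s(s)-\sum_i\la_iQG_s(v_i)\Big\|\le2\tau K+4M\ep\,.
\end{gather*}
\end{lem}

\begin{proof}
Let $n:=\lceil\tau^{-2}\rceil\le2\tau^{-2}$. For $t\in[0,1]$ set
\[
 \zeta(x):=\min\{1,\,2\tau^{-2}\dist(nx_1+t,\mathbb Z)\}\,,\qquad
 E:=\{x\in\Om\mid\zeta(x)<1\}\,.
\]
Each $x$ belongs to $E$ for a set of $t$ of measure $\tau^2$. So we can fix $t$ with
$\|\kappa1_E\|_2\le\tau K$.

For the slabs $\Om_j:=\{x\in\Om\mid j\le nx_1+t<j+1\}$ choose independent random
indices $i_j$, where $i_j=i$ has probability $\la_i$. On $\Om_j$ put $s:=v_{i_j}$
and $\tilde q:=\nabla v_{i_j}$. Then $s$ is good. Since $\zeta$ vanishes on the
interfaces of the slabs, $z:=\zeta s$ belongs to $X$, and
\begin{equation}\label{gradz}
 \nabla z=\zeta\tilde q+s\otimes\nabla\zeta\,,\qquad|\nabla\zeta|\le4\tau^{-4}1_E\,.
\end{equation}
The set of $x_1\in[0,1]$ with $\zeta<1$ has measure $\tau^2$. Thus \eqref{slab} gives
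\[
 \E\|\tilde q\|_2^2\le4\ep^2\,,\qquad\E\|s\|_2^2\le4\ep^2\,,\qquad
 \E\|s1_E\|_2^2\le4\tau^2\ep^2\,.
\]
By \eqref{slab} we also have $\|Q(1_{\Om_j}g)\|^2\le n^{-1}\|1_{\Om_j}g\|_2^2$ for all
$g$. The vectors $Q(1_{\Om_j}G_s(v_{i_j}))$ are independent. Their sum is $QG_s(s)$
and has expectation $\sum_i\la_iQG_s(v_i)$. Adding their variances we get
\[
 \E\Big\|QG_s(s)-\sum_i\la_iQG_s(v_i)\Big\|^2
 \le\frac1n\sum_i\la_i\|G_s(v_i)\|_2^2\le\tau^2(K+2M\ep)^2\,.
\]
Divide each of these four random variables by the bound for its expectation. For
some outcome the sum of the quotients is at most $4$, so each variable is at most
four times its bound. Together with \eqref{gradz} this gives all assertions. In
particular $\|z\|\le4\ep+4\tau^{-4}\cdot4\tau\ep\le20\ep\tau^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $K:=K(u)$. We replace $W(x,p)$ by $W(x,\nabla u(x)+p)$, $G(x,s)$ by
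$G(x,u(x)+s)$, and $\kappa$ by $\kappa+M|u|+M|\nabla u|$. So we may assume $u=0$ and
$\|\kappa\|_2\le K$.

(i) By Lemma~\ref{good}\,(3) there are good points $v_i\in B_{2\ep}(0)$ and convex
weights $\la_i$ with $\|a-\sum_i\la_if'(v_i)\|\le\tau K$. Lemma~\ref{lam} provides a
good field $q$ with
\[
 \|q\|_2<2\ep\,,\qquad\Big\|PW_p(q)-\sum_i\la_iPW_p(\nabla v_i)\Big\|\le\tau K\,.
\]
If $G=0$, put $z=s=0$ and $E=\emptyset$. Otherwise take $z$, $s$, $E$ from
Lemma~\ref{patch}. In both cases
\begin{equation}\label{target}
 \|a-PW_p(q)-QG_s(s)\|\le4\tau K+4M\ep\,.
\end{equation}

(ii) Let $e:=1_{\Om\setminus E}(q-\nabla z)$, so that $\|e\|_2\le6\ep$. For
$0<\rho\le\ep$ take $w_\rho$ and $F_\rho$ from Lemma~\ref{lus}. Put
$D_\rho:=E\cup F_\rho$ and
\[
 v:=z+w_\rho+\psi\,,
\]
where $\psi$ is uniformly distributed in the ball of radius $\rho$ in $Y$. Then $v$
is good almost surely, and
$\|v\|\le\|z\|+6\sqrt N\ep\tau^{-1}+2\rho\le r$. Since
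$\|\kappa1_{D_\rho}\|_2\le3\tau K$, Assumption~\ref{A} gives
\begin{equation}\label{inside}
 \|1_{D_\rho}(W_p(\nabla v)-W_p(q))\|_2+\|1_{D_\rho}(G_s(v)-G_s(s))\|_2
 \le12\tau K+2Mr+6M\ep\,.
\end{equation}

(iii) For a.e.\ $x\notin D_\rho$ we have
$\nabla v(x)=q(x)+\xi_\rho(x)+\nabla\psi(x)$, where $\xi_\rho$ is not random and
$|\xi_\rho|\le\rho$. There is a constant $c$ with $|\nabla\psi|\le c\rho$ a.e. Since
$\psi\mapsto\nabla\psi(x)$ is surjective, scaling shows that $\nabla\psi(x)$ has a
density bounded by $c(x)\rho^{-Nd}$, with $c(x)<\infty$ independent of $\rho$. Hence
\[
 1_{\Om\setminus D_\rho}(x)\,\E\,|W_p(x,\nabla v(x))-W_p(x,q(x))|^2
 \le\frac{c(x)}{\rho^{Nd}}\int_{B_{(c+1)\rho}(q(x))}|W_p(x,p)-W_p(x,q(x))|^2\,dp\,.
\]
As $q$ is good, the right hand side tends to zero for a.e.\ $x$ by \eqref{leb}. The
left hand side is bounded by the integrable function
$(2\kappa+2M|q|+M(c+1)\ep)^2$. Therefore
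\[
 \E\,\|1_{\Om\setminus D_\rho}(W_p(\nabla v)-W_p(q))\|_2^2\to0\quad\text{as }\rho\to0\,.
\]
Outside $D_\rho$ we also have $v=s+w_\rho+\psi$ with $|w_\rho|\le\rho$, so the same
argument applies to $G_s(v)-G_s(s)$. Thus we can fix $\rho$ and $\psi$ such that $v$
is good and
\begin{equation}\label{outside}
 \|1_{\Om\setminus D_\rho}(W_p(\nabla v)-W_p(q))\|_2+
 \|1_{\Om\setminus D_\rho}(G_s(v)-G_s(s))\|_2\le\tau K\,.
\end{equation}
Lemma~\ref{good}\,(1) and \eqref{target}--\eqref{outside} give
$\|f'(v)-a\|\le17\tau K+2Mr+10M\ep$. Since $10\ep\le r$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{crit}]
Let $a\in\partial f(u)$. Theorem~\ref{main} with $\tau=1/k$ and $\ep=k^{-4}$ gives
good points $v_k\to u$ with $f'(v_k)\to a$. The opposite inclusion holds because
$\partial f$ has closed graph. By lower semicontinuity and \eqref{slopes},
\[
 |df|(u)\le\liminf_k|\nabla f|(v_k)=\lim_k\|f'(v_k)\|=\|a\|\,.
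\]
Minimize over $a$ and use \eqref{slopes} again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cost}]
The count of evaluations follows \cite{Zha,Dav}. All iteration points $u$ lie in
the level set of $u_0$. So $f$ has rank at most $2K+4M\ep\le L$ on $B_{2\ep}(u)$. By
Lemma~\ref{good}, almost surely all requested derivatives exist, and at all times
$a\in\partial^{2\ep}f(u)$ and $\|a\|\le L$.

Consider Step~4, conditionally on the past. Both tests have failed, and so
\[
 \ep\,\E\langle b,h\rangle=\E\big(f(u+\psi)-f(u-\ep h+\psi)\big)
 \le\tfrac14\ep\|a\|+\tfrac14\ep\mu\le\tfrac12\ep\|a\|\,.
\]
Let $a^+$ be the new value of $a$, and let $\theta:=\|a\|^2/(8L^2)$. Then
\[
 \E\|a^+\|^2\le\E\|a+\theta(b-a)\|^2\le(1-\theta)\|a\|^2+4\theta^2L^2
 =\|a\|^2-\frac{\|a\|^4}{16L^2}\,.
\]
Define $\Psi(y):=y/\mu^4$ for $0\le y\le\mu^2$ and $\Psi(y):=2/\mu^2-1/y$ for
$y\ge\mu^2$. This function is increasing and concave with values in $[0,2/\mu^2]$,
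and $\Psi'(\|a\|^2)=\|a\|^{-4}$. Hence
$\E\Psi(\|a^+\|^2)\le\Psi(\|a\|^2)-1/(16L^2)$. By summation, Step~4 is executed at
most $32L^2/\mu^2$ times in expectation at each iteration point. Every descent step
lowers $f$ by at least $\ep\mu/4$, so there are at most $1+4\Delta/(\ep\mu)$
iteration points. This gives termination and the stated bound.

At termination apply Theorem~\ref{main} with radius $2\ep$ and $\tau=\eta/(60K)$. It
gives $\|v-u\|\le r$ and $\|f'(v)\|\le\mu+20\tau K+3Mr\le\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{sys}]
Here $W(x,\cdot)$ is Lipschitz continuous of rank $\kappa(x)$. So the minimizers in
\eqref{split} exist, and they can be selected measurably. Put
$\sigma_k:=(\nabla u_k-q_k)/\la$, so that $u_{k+1}=u_k-\la P\sigma_k$. Minimality
gives $|\sigma_k|\le2\kappa$ and
\begin{equation}\label{prox}
 W(x,q_k+p)\ge W(x,q_k)+\sigma_k:p-\frac{|p|^2}{2\la}\quad\text{for all }p\,.
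\end{equation}
Let $J(u,q):=\int_\Om W(x,q)\,dx+\|q-\nabla u\|_2^2/(2\la)$. Then
$J\ge\inf f-\la K^2/2$ and $J(u_0,q_0)\le f(u_0)$. Since $\nabla u_{k+1}$ is the
orthogonal projection of $q_k$ onto $\nabla X$,
\[
 J(u_{k+1},q_{k+1})\le J(u_{k+1},q_k)=J(u_k,q_k)-\tfrac\la2\|P\sigma_k\|^2\,.
\]
Hence $\|P\sigma_k\|\le\eta/2$ for some $k\le4K^2/\eta^2+8\Delta/(\la\eta^2)$.

Fix such $k$. Apply Lemma~\ref{lus} with $e=q_k-\nabla u_k$ and $\tau=\eta/(48K)$,
and put $y:=u_k+w$. Since $\|e\|_2\le2\la K$, we have $\|y-u_k\|\le0.96\,r+\rho$.
Using \eqref{prox} outside $F$ and the Lipschitz bound on $F$, we obtain
\[
 f(y+h)-f(y)\ge\langle P\sigma_k,h\rangle-3\|\kappa1_F\|_2\|h\|
 -\frac{\|h\|^2}{2\la}-2K\rho\ge-\tfrac34\eta\|h\|-2K\rho
\]
for $\|h\|\le\la\eta/4$. Let $\mathcal B$ be the closed ball of radius $\la\eta/4$
about $y$. Ekeland's principle \cite{Eke} gives $v\in\mathcal B$ with
$f(v)+\eta\|v-y\|\le f(y)$ and $f\ge f(v)-\eta\|\cdot-v\|$ on $\mathcal B$. The first
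property implies $\|v-y\|\le8K\rho/\eta$. For small $\rho$, therefore, $v$ is an
interior point of $\mathcal B$ and $\|v-u_k\|\le r$. The second property now gives
$|\nabla f|(v)\le\eta$, and \eqref{near} follows from \eqref{slopes}.
\end{proof}

\section{Counterexamples}\label{s4}

All examples have $G=0$ and $M=0$. Fix an open ball $\omega$ with
$\overline\omega\subset\Om$ and $\chi\in C_c^\infty(\Om)$ with $\chi=1$ on $\omega$.
For a matrix $B$ let $\ell_B(x):=\chi(x)Bx$. Then $\nabla\ell_B=B$ on $\omega$, and
$\|\ell_B\|\le C_0|B|$ with a constant $C_0$ depending only on $\Om$.

\subsection{The rate}

For $G=0$ the radius $\ep/\tau$ in Theorem~\ref{main} is optimal up to a constant
factor.

\begin{prop}
Let $N=1$ and $d\ge2$. There is $c=c(\Om)>0$ with the following property. For all
$\ep>0$ and $\tau\in\,]0,1]$ there is a convex $f$ of the form \eqref{func}, with
$G=0$, $M=0$ and $\kappa=1$, such that $0\in\partial^\ep f(0)$ but
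\[
 \dist(0,\partial f(v))\ge c\tau\quad\text{whenever}\quad\|v\|\le c\ep/\tau\,.
\]
\end{prop}

\begin{proof}
Let $\delta:=\ep/(2C_0)$ and
$f(u):=\int_\omega\max\{\tau\partial_1u,\,|\partial_2u|-\delta\}\,dx$. The points
$\pm2\delta\chi x_2$ have norm at most $\ep$, and the derivatives of $f$ there are
$\pm P(1_\omega e_2)$. So $0\in\partial^\ep f(0)$.

For $u^*:=-\delta\tau^{-1}\chi x_1$ we have $f(u^*)=-\delta|\omega|$. If
$\|v\|\le\delta|\omega|/(2\tau)$, then $f(v)\ge-\tau\|v\|\ge-\delta|\omega|/2$ and
$\|v-u^*\|\le(1+C_0)\delta/\tau$. By convexity every $b\in\partial f(v)$ satisfies
$\|b\|\,\|v-u^*\|\ge f(v)-f(u^*)$. Hence $\|b\|\ge\tau|\omega|/(2+2C_0)$.
\end{proof}

\subsection{The rank condition}

If $V$ violates the rank condition, then no choice of the radius $r$ saves
Theorem~\ref{main}. This applies to $V=\R^{N\times d}$ for all $N\ge d$, and to the
symmetric matrices that occur in linearized elasticity.

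\begin{theo}[necessity of the rank condition]\label{fail}
Let the subspace $V\subset\R^{N\times d}$ contain a matrix of rank $d$. There is
$c=c(\Om,V)>0$ such that the following holds for functionals \eqref{func} with
$G=0$, $M=0$, $\kappa=3$ and $W_p\in V$.
\begin{enumerate}
\item[(1)] There is such an $f$ with $0\in\partial f(0)$ and $\|f'(v)\|\ge c$ at every
point $v$ of Fr\'echet differentiability.
\item[(2)] If $\dim V\ge2$, then for every $\ep>0$ there is such an $f$ of class
$C^1$ with $0\in\partial^\ep f(0)$ and $\|f'(v)\|\ge c$ for all $v\in X$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $A\in V$ have rank $d$ and $|A|=1$. For every $\xi\in L^2(\omega)$ there is
$h_\xi\in X$ with
\begin{equation}\label{ell}
 A:\nabla h_\xi=\xi\ \text{ on }\omega\,,\qquad\|h_\xi\|\le C_1\|\xi\|_2\,,
\end{equation}
where $C_1$ depends only on $\Om$ and $A$. Indeed, solve the Poisson equation
$\operatorname{div}\nabla\varphi=\xi1_\omega$ with zero boundary values on a ball
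containing $\overline\Om$, and put $h_\xi:=\chi A(A^TA)^{-1}\nabla\varphi$. Then use
$A:\nabla h=\operatorname{div}(A^Th)$ and the $H^2$ estimate for $\varphi$.

(1) Let $f(u):=-\int_\omega|A:\nabla u|\,dx$. Since $0$ is a maximizer,
$0\in\partial f(0)$. The one-sided derivatives of $f$ at $v$ in the directions
$\pm\ell_A$ add up to $-2|\{x\in\omega\mid A:\nabla v=0\}|$. So if $f'(v)$ exists, this
set is null, and $f'(v)=P(1_\omega\xi A)$ with $\xi=-\operatorname{sgn}(A:\nabla v)$.
Testing with $h_\xi$ gives $\|f'(v)\|\ge|\omega|^{1/2}/C_1$.

(2) Choose $B\in V$ with $|B|=1$ and $A:B=0$. Let $g\in C^\infty(\R)$ be even with
$|g'|\le1$, $g'(1)=1$ and $g'=0$ outside $[-2,2]$. Put
\[
 \beta:=\min\Big\{\frac12,\frac{|\omega|}{80C_1}\Big\}\,,\qquad
 \phi(y,z):=g\big(y(1+\beta\sin z)\big)\,.
\]
Since $\nabla\phi=0$ for $|y|>4$, we have
\begin{equation}\label{bow}
 |\phi_y|\le\tfrac32\,,\qquad|\phi_z|\le4\beta\,,\qquad|\phi_z|\le8\beta|\phi_y|\,,\qquad
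 \nabla\phi(\pm1,0)=(\pm1,\beta)\,.
\end{equation}
With $\delta:=\ep/C_0$ define
\[
 W(x,p):=1_\omega(x)\Big(\delta\,\phi\Big(\frac{A:p}{\delta},\frac{B:p}{\delta}\Big)
 -\beta\,B:p\Big)\,.
\]
Then $W_p=1_\omega\big(\phi_yA+(\phi_z-\beta)B\big)$ lies in $V$, is continuous in $p$
and is bounded by $3$. In particular $f$ is of class $C^1$. By \eqref{bow},
$f'(\pm\delta\ell_A)=\pm P(1_\omega A)$, and thus $0\in\partial^\ep f(0)$.

Now let $v\in X$ be arbitrary and $\eta:=\|f'(v)\|$. On $\omega$ write
$W_p(\nabla v)=\xi A+(\zeta-\beta)B$. Then $|\zeta-\beta|\le5\beta$ and
$|\zeta|\le8\beta|\xi|$ by \eqref{bow}. Testing $f'(v)$ with $h_\xi$ from \eqref{ell}
gives
\[
 \|\xi\|_2\le C_1(\eta+5\beta)\,.
\]
Testing with $\ell_B$ gives $|\int_\omega(\zeta-\beta)\,dx|\le C_0\eta$. Consequently
\[
 \beta|\omega|\le C_0\eta+8\beta\|\xi\|_2\le(C_0+4C_1)\eta+40C_1\beta^2
 \le(C_0+4C_1)\eta+\tfrac12\beta|\omega|\,.
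\]
So $\eta\ge\beta|\omega|/(2C_0+8C_1)$, independently of $v$ and $\ep$.
\end{proof}

The functional in (2) is not bounded below, but this is not the cause of the
failure. Adding $c\|u\|^2/(4R)$ makes it coercive and keeps
$0\in\partial^\ep f(0)$, while $\|f'\|\ge c/2$ on $B_R(0)$ for arbitrarily large $R$.

\subsection{Summary}

Under Assumption~\ref{A}, the null step condition certifies a nearby point with
small derivative for all functionals \eqref{func} precisely when $N<d$. In that
case, and under the bounds of Theorem~\ref{cost}, values and derivatives of $f$
suffice to approach such a point at polynomial cost. A small derivative does not
imply that the point is almost a minimizer.

Three questions remain. We do not claim that the exponent $\gamma=3$ for $G\ne0$ is
optimal. For $N\ge d$ we do not know whether \eqref{near} can be reached at
polynomial cost without access to the integrand. Finally, the point $v$ may
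oscillate below any given mesh size, so the results concern the functional on
$H^1_0$ and not its restriction to a fixed finite element space.

\end{document}
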